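# Goodness-of-Fit for Conditional Distributions with Many Principal Components: A Nearly Optimal Strong Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Li (2024) decompose the residual marked empirical process of a parametric conditional distribution into component processes, and find the limit of a fixed number of them when the parameter is estimated. This paper shows that the linear expansion behind their theorem breaks down at components of order $\sqrt n$. For maximum likelihood and other smooth estimators, it is replaced by an approximation of the first $m$ components with uniform error $O_p(n^{-1/4}\sqrt{\log(mn)})$, which vanishes whenever $\log m=o(\sqrt n)$. For $m\ge n^7$, a lower bound matches this rate up to a factor $\sqrt{\log n}$. The main tool is a coupling: changing $O_p(\sqrt n)$ responses makes the sample asymptotically independent of the estimator. The result yields a consistent test that selects components without splitting the sample.

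## 1. Introduction

Many regression and duration models specify the whole distribution of a response given its covariates. Predicted quantiles, hazard rates and likelihood-based standard errors all depend on that specification, so it needs to be checked.

Let $Y$ be a continuous real response and $X$ a vector of covariates. The hypothesis of interest is
$$H_0:\ \mathbb P[Y\le y\mid X]=F(y\mid X,\theta_0)\quad\text{a.s., for all }y\text{ and some }\theta_0\in\Theta\subset\mathbb R^d .$$
Tests based on empirical processes are due to Andrews (1997), Bai (2003), Delgado and Stute (2008), and Bierens and Wang (2012). Such statistics give little weight to high-frequency departures. Principal component analysis allows the frequencies to be examined separately. It was developed by Durbin and Knott (1972), extended to estimated parameters by Durbin, Knott and Taylor (1975), and brought to regression by Stute (1997).

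Cui and Li (2024) carry this programme over to conditional distributions. Their Theorems 2 and 3 give the Gaussian limit of one estimated component process and of a fixed finite combination of them. To our knowledge these remain the strongest results for their processes. The resulting tests are not consistent in general, and a separate learning sample is used to choose the components.

In related problems the number of components has been allowed to grow at a restricted rate. Inglot, Kallenberg and Ledwina (1997) do so for composite unconditional hypotheses. Zhou, Zheng and Zhang (2017) handle $o((n/\log n)^{1/4})$ cosine components in the two-sample problem. The general theory of empirical processes with estimated functions (van der Vaart and Wellner, 2007) compares each estimated function with its value at $\theta_0$. That comparison has a limited range here, because an estimation error of order $n^{-1/2}$ shifts the phase of the $j$th component by an amount of order $j/\sqrt n$.

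This paper goes beyond that range. We construct a second sample that differs from the data in $O_p(\sqrt n)$ responses and is asymptotically independent of the estimator. The estimated components are close to linear statistics of this sample, simultaneously for $\exp(o(\sqrt n))$ components. The same holds for equally weighted sums of $o(n/\log^2 n)$ components. The number of changed responses has the smallest possible order, and the error bound for the components is optimal up to a logarithm.

Earlier ways of separating an estimator from the data alter the procedure: examples are discretization (Le Cam, 1960) and randomization (Durbin, 1961; Barber and Janson, 2022). Here the estimator and the statistics are unchanged, and the second sample appears only in the analysis. Couplings that alter few coordinates are familiar from Marton (1986) and, for permutation tests, from Chung and Romano (2013). One of our lemmas combines the root-counting approach to densities of M-estimators (Almudevar, Field and Robinson, 2000) with the splitting method for limit theorems in total variation (see Bally and Caramellino, 2016). The lower bound adapts Riesz products from the theory of Sidon sets (see Drury, 1970).

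Section 2 states the approximations and examines their limits in an example. Section 3 treats component selection, and Section 4 concludes. Proofs are in the Appendix.

## 2. Approximation of the Principal Components

### 2.1 Component processes

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$. Write $P\phi=\mathbb E\phi(Z)$, let $P_n$ be the empirical measure, and set $\mathbb G_n=\sqrt n(P_n-P)$. For an estimator $\hat\theta$, put $\hat t=\sqrt n(\hat\theta-\theta_0)$. Following Cui and Li, define
$$f_j(y,x,\theta)=\sqrt2\sin\big(j\pi F(y\mid x,\theta)\big),\qquad g_j(y,x,\theta)=\sqrt2\cos\big(j\pi F(y\mid x,\theta)\big).$$
Given a weighting function $h$ and a vector $w\in\mathbb R^m$, let
$$\phi^w_{\theta,y,v}(Z)=h(v,X)\sum_{j=1}^m w_jf_j(y,X,\theta)g_j(Y,X,\theta),\qquad \hat c_n^{\,w}(y,v)=n^{-1/2}\sum_{i=1}^n\phi^w_{\hat\theta,y,v}(Z_i).\tag{2.1}$$
When $w$ is the $j$th coordinate vector, we replace the superscript $w$ by a subscript $j$. Thus $\hat c_{n,j}$ is the $j$th estimated component process, and $\hat c_n^{\,w}=\sum_jw_j\hat c_{n,j}$.

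In the following assumptions, $\theta$ ranges over a closed ball centered at $\theta_0$.

**(A1).** $F(\cdot\mid x,\theta)$ has a Lebesgue density $p_\theta(\cdot\mid x)$. With $p_0=p_{\theta_0}$, there is a score $s\in L^2(P)$ such that
$$\mathbb E\int\Big(\sqrt{p_\theta}-\sqrt{p_0}-\tfrac12(\theta-\theta_0)^\top s\sqrt{p_0}\Big)^2dy=O(|\theta-\theta_0|^3).$$
Also, $|F(y\mid x,\theta)-F(y\mid x,\theta')|\le b(x)|\theta-\theta'|$ with $\mathbb Eb^2(X)<\infty$.

**(A2).** The class $\{h(v,\cdot)\}$ is pointwise measurable and bounded by one. Its $L^2(Q)$ covering numbers at radius $\varepsilon\le1$ are at most $(C/\varepsilon)^C$, uniformly over probability measures $Q$.

**(A3).** $\hat t=\mathbb G_nl+o_p(1)$, where $Pl=0$ and $L=Pll^\top$ is finite and positive definite.

**(A4).** The estimator is consistent and solves $\sum_i\psi(Z_i,\hat\theta)=0$ with probability tending to one, where $\psi$ takes values in $\mathbb R^d$. Moreover:

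1. Each $p_0(\cdot\mid x)$ is positive and continuous on an open interval $\mathcal Y$ and vanishes elsewhere.
2. $\psi(x,y,\theta)$ is twice continuously differentiable in $(y,\theta)$ for $y\in\mathcal Y$. The maximum $D(z)$ over $\theta$ of the norms of $\psi$ and its first two $\theta$-derivatives satisfies $PD^4<\infty$.
3. At $\theta_0$, $\mathbb E[\psi\mid X]=0$, and $P\psi\psi^\top$ and $P\dot\psi$ are nonsingular, where $\dot\psi=\partial\psi/\partial\theta^\top$.

Assumption (A4) implies (A3) with $l=-(P\dot\psi)^{-1}\psi(\cdot,\theta_0)$. We call $\hat\theta$ *efficient* if $l=(Pss^\top)^{-1}s$.

Our regularity conditions concern the density, whereas those of Cui and Li concern the distribution function. They hold for maximum likelihood in the usual normal, gamma and Weibull regressions with bounded, noncollinear covariates. Assumption (A2) covers indicator and projection weights. It also covers the real and imaginary parts of $\exp(iv^\top X)$ when $v$ and $X$ are bounded.

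### 2.2 The linear expansion

Define the row vectors
$$A(\phi)=P(\phi s^\top),\qquad \Pi(\phi)=P(\phi l^\top)L^{-1}.$$
They coincide when $\hat\theta$ is efficient. The classical approximation is
$$\tilde c_n^{\,w}(y,v)=\mathbb G_n[\phi-A(\phi)l],\qquad\phi=\phi^w_{\theta_0,y,v}.\tag{2.2}$$
For a single component, integration by parts turns $A(\phi)$ into the function $A_j(y,v)$ of Cui and Li. The first theorem uses standard methods and serves as a benchmark.

**Theorem 1.** *Under $H_0$ and (A1)–(A3), if $m=o(\sqrt{n/\log n})$, then*
$$\max_{j\le m}\sup_{y,v}|\hat c_{n,j}(y,v)-\tilde c_{n,j}(y,v)|=o_p(1).$$

For fixed $m$ the functions in (2.2) form a Donsker class, and the Gaussian limits of Cui and Li follow. Section 2.4 shows that (2.2) can fail when $j$ is of order $\sqrt n$.

### 2.3 Approximation at high frequencies

Call $Z_i^\circ=(X_i,Y_i^\circ)$, $i\le n$, defined on an extension of the probability space, a *decoupled sample* if
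$$\big\|\mathcal L(\hat t,Z_1^\circ,\dots,Z_n^\circ)-N(0,L)\otimes P^n\big\|_{TV}\to0.\tag{2.3}$$
Let $P_n^\circ$ and $\mathbb G_n^\circ$ be its empirical measure and empirical process, and put $t^\circ=\mathbb G_n^\circ l$.

Let $B=B_n\ge1$ and $K=K_n\ge\log n$ satisfy $BK\le\sqrt n$, and put
$$\rho_n=n^{-1/4}\sqrt{BK}.$$
Consider pointwise measurable classes $\mathcal F_{n,t}$, $t\in\mathbb R^d$, whose members are jointly measurable in $(t,z)$. We call them *admissible* if, uniformly for $t$ in bounded sets and for large $n$, their members and covering numbers satisfy
$$|\phi|\le2B,\qquad P\phi^2\le C,\qquad\sup_QN\big(2B\varepsilon,\mathcal F_{n,t},L^2(Q)\big)\le(e^K/\varepsilon)^C\quad(0<\varepsilon\le1).$$
No continuity in $t$ is required.

**Proposition 1.** *Under $H_0$ and (A4), there is a decoupled sample with $\#\{i:Y_i^\circ\ne Y_i\}=O_p(\sqrt n)$ such that, for all admissible classes,*
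$$\sup_{\phi\in\mathcal F_{n,\hat t}}\big|\mathbb G_n\phi-\mathbb G_n^\circ\phi-\Pi(\phi)(\hat t-t^\circ)\big|=O_p(\rho_n).\tag{2.4}$$
*No decoupled sample differs from the data in only $o_p(\sqrt n)$ responses.*

The replacement for (2.2) is
$$c_n^{\circ\,w}(y,v)=\mathbb G_n^\circ[\phi-A(\phi)l]+[\Pi(\phi)-A(\phi)](\hat t-t^\circ),\qquad\phi=\phi^w_{\hat\theta,y,v}.\tag{2.5}$$
For an efficient estimator the second term vanishes. The first term has the same form as (2.2), but the eigenfunctions stay at $\hat\theta$. By (2.3), $\hat\theta$ can be treated as a constant when that term is analyzed.

Let $\mathcal W_n$ be a finite nonrandom set of Euclidean unit vectors in $\mathbb R^m$, $m=m_n$, and take
$$B=\max_{w\in\mathcal W_n}\sum_j|w_j|,\qquad K=\log(nm|\mathcal W_n|).\tag{2.6}$$

**Theorem 2.** *Assume $H_0$, (A1), (A2) and (A4). For the sample of Proposition 1 and every $\mathcal W_n$ with $BK\le\sqrt n$,*
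$$\max_{w\in\mathcal W_n}\sup_{y,v}|\hat c_n^{\,w}(y,v)-c_n^{\circ\,w}(y,v)|=O_p\big(n^{-1/4}\sqrt{BK}\big).$$
*In particular, if $\log m=o(\sqrt n)$, then*
$$\mathcal R_n:=\max_{j\le m}\sup_{y,v}|\hat c_{n,j}(y,v)-c^\circ_{n,j}(y,v)|=O_p\big(n^{-1/4}\sqrt{\log(mn)}\big)=o_p(1).$$

For the smooth test with $w=m^{-1/2}(1,\dots,1)$, the error is $O_p((m/n)^{1/4}\sqrt{\log n})$, which vanishes when $m=o(n/\log^2n)$. For any data-dependent $w$, linearity bounds the error by $\mathcal R_n\sum_j|w_j|$. The bounds apply to Kolmogorov–Smirnov statistics, and to square roots of Cramér–von Mises statistics with any random integrating probability measure.

### 2.4 Limits of the approximations: a simple example

Take $Y\sim N(\theta,1)$ with no covariates, $h\equiv1$, $\theta_0=0$ and $\hat\theta=\bar Y$. All four assumptions hold.

**Proposition 2.**

*(a) Let $j=j_n$ be a multiple of four with $j/\sqrt n\to c\in(0,\infty)$. Then $\tilde c_{n,j}(0)=0$, whereas*
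$$\hat c_{n,j}(0)\xrightarrow{d}\sqrt2\,\sin\big(c\sqrt{\pi/2}\,N_0\big)N_1,$$
*with $N_0,N_1$ independent standard normal variables.*

*(b) Let $j/\sqrt n\to\infty$. Then $\sup_y|\hat c_{n,j}(y)|\xrightarrow{d}\sqrt2|N_1|$. For another estimator satisfying (A3) with the same $l$, the limit is $\sqrt2\max(|N_1|,|N_2|)$, where $N_1,N_2$ are jointly normal and standard, with correlation in $(0,1)$.*

By (a), the range of Theorem 1 is sharp up to a logarithm. By (b), the influence function does not determine the limit beyond order $\sqrt n$, so an assumption stronger than (A3) is needed there.

The next theorem shows that no choice of decoupled sample can substantially improve the bound on $\mathcal R_n$.

**Theorem 3.** *In this example, for every $\varepsilon>0$ there is $c>0$ such that, for every decoupled sample and every sequence $m\ge n^7$,*
$$\liminf_{n\to\infty}\mathbb P\Big[\mathcal R_n\ge c\min\Big\{1,\ n^{-1/4}\sqrt{\log m/\log n}\Big\}\Big]\ge1-\varepsilon.$$

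Thus the exponent $1/4$ is exact. The error can be made to vanish when $\log m=o(\sqrt n)$, and cannot when $\log m\ge\sqrt n\log n$.

## 3. Component Selection

Theorem 2 allows the same observations to be used for selecting and for testing. Choose the weights with the largest statistic:
$$T_n=\max_{w\in\mathcal W_n}\sup_{y,v}|\hat c_n^{\,w}(y,v)|.$$
Let $\hat r_i^{\,w}(y,v)$ be the least squares residuals of $\phi^w_{\hat\theta,y,v}(Z_i)$ on $\hat\psi_i=\psi(Z_i,\hat\theta)$. With independent standard normal multipliers $e_i$, set
$$T_n^e=\max_{w\in\mathcal W_n}\sup_{y,v}\Big|n^{-1/2}\sum_ie_i\hat r_i^{\,w}(y,v)\Big|,\qquad\hat p_n=\mathbb P[T_n^e>T_n\mid Z_1,\dots,Z_n].$$
Projecting out the score before resampling is an established device; see Zhang and Algeri (2025) for smooth tests. What is new below is the range of frequencies over which it is valid.

**Theorem 4.** *Assume (A2), and let $B,K$ in (2.6) satisfy $BK^5\le n^{1/2-\delta}$ for some $\delta>0$.*

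*(a) Assume $H_0$, (A1) and (A4). Let $\hat\theta$ be efficient and let $s$ have moments of all orders. Suppose that every $\mathcal W_n$ contains a fixed vector, padded with zeros, for which (2.2) has positive variance at some $(y,v)$. Then $\hat p_n$ converges in distribution to the uniform law on $(0,1)$.*

*(b) Let $P$ violate $H_0$, let $\hat\theta\to\theta_*\in\Theta$ in probability, and let $F$ be continuous in $(y,\theta)$. Suppose that, for bounded $r$, $\mathbb E[r(X)h(v,X)]=0$ for all $v$ implies $r(X)=0$ a.s. If each coordinate vector eventually belongs to $\mathcal W_n$, then $\hat p_n\to0$ in probability.*

For any $\epsilon>0$, the growth condition permits a search over each of the following:

- all single components of order up to $\exp(n^{1/10-\epsilon})$;
- all equally weighted sums of the first $r$ components, $r\le n^{1-\epsilon}$;
- all equally weighted sums of at most a fixed number of components, chosen among the first $\exp(n^{1/10-\epsilon})$.

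The last is the type of selection for which Cui and Li set aside a learning sample.

## 4. Conclusion

The linear expansion of the estimated conditional principal components ends at order $\sqrt n$. For smooth estimators, an approximation based on a decoupled sample continues to order $\exp(o(\sqrt n))$ and justifies selecting components from the full sample.

A factor $\sqrt{\log n}$ separates the upper and lower bounds. Discrete responses, the calibration of Cramér–von Mises statistics at high frequencies, and optimal weights for local power are not treated here.

## Appendix A. Proofs

Constants $C$ do not depend on $n$, but may depend on a bound for the local parameters. We write $Z_I=(Z_i)_{i\in I}$, denote the $N(0,\Sigma)$ density by $\gamma_\Sigma$, and let $P_\theta$ be the law of $Z$ when $Y\mid X\sim F(\cdot\mid X,\theta)$.

The notation $U\approx V$ means that the total variation distance between the two laws tends to zero. This relation is preserved when the same Markov kernel is applied to both sides, and it transfers $O_p$ and $o_p$ statements.

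We use Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014). Suppose a pointwise measurable class has envelope $\bar F$, uniform covering numbers at most $(a/\varepsilon)^{\mathsf v}$ at radius $\varepsilon\|\bar F\|_{Q,2}$ with $a\ge e$ and $\mathsf v\ge1$, and $\sup P\phi^2\le\tau^2\le P\bar F^2$. Then, with $\Lambda=\mathsf v\log(a\|\bar F\|_{P,2}/\tau)$,
$$\mathbb E\sup_\phi\Big|\sum_{i\le N}(\phi(Z_i)-P\phi)\Big|\le C\Big(\tau\sqrt{N\Lambda}+\Lambda\big\|\max_{i\le N}\bar F(Z_i)\big\|_2\Big).\tag{A.1}$$

### A.1 The linear expansion

**Lemma 1.** *Assume $H_0$, (A1) and (A2). Let $\theta=\theta_0+t/\sqrt n$ with $t$ bounded.*

*(a) If $|\phi|\le2B\le2\sqrt n$, $P_\theta\phi=0$ and $P_\theta\phi^2\le2$, then $P\phi^2\le C$ and*
$$|\sqrt nP\phi+A(\phi)t|\le C(n^{-1/4}+Bn^{-1/2}).$$

*(b) With $B,K$ as in (2.6) and $BK\le\sqrt n$, the classes $\mathcal F_{n,t}=\{\phi^w_{\theta,y,v}:w\in\mathcal W_n,\ y,\ v\}$ are admissible, and their members satisfy the conditions of (a).*

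*Proof.* (a) Put $\Delta=\sqrt{p_\theta}-\sqrt{p_0}$, so that $\mathbb E\int\Delta^2dy\le C/n$. The inequality $p_0\le2p_\theta+2\Delta^2$ bounds $P\phi^2$. Next,
$$P\phi=-\mathbb E\int\phi\,(2\sqrt{p_0}\,\Delta+\Delta^2)\,dy.$$
Insert (A1) in the first term and apply Cauchy–Schwarz to its remainder. The second term is $O(B/n)$.

(b) Under $P_\theta$ the $g_j$ are conditionally centered and orthonormal. Hence $P_\theta\phi=0$ and $P_\theta\phi^2\le2$. Changing $y$ to $y'$ changes $\phi$ by at most $2\pi mB|F(y\mid x,\theta)-F(y'\mid x,\theta)|$. For any $Q$, monotonicity gives
$$Q\big(F(y\mid\cdot,\theta)-F(y'\mid\cdot,\theta)\big)^2\le|QF(y\mid\cdot,\theta)-QF(y'\mid\cdot,\theta)|.$$
So the functions $F(y\mid\cdot,\theta)$ have covering numbers at most $C\varepsilon^{-2}$. Together with (A2), this gives at most $|\mathcal W_n|(Cm/\varepsilon)^C$ balls of radius $2B\varepsilon$. ∎

**Proof of Theorem 1.** For single components of order at most $m$,
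$$|\phi_\theta-\phi_{\theta'}|\le4\pi m\,b(x)|\theta-\theta'|.$$
Consider the differences $\phi_\theta-\phi_{\theta_0}$ with $|\theta-\theta_0|\le R/\sqrt n$, and use the envelope $4+b(x)/\sqrt n$. Its maximum over the sample is bounded in $L^2$. A grid in $\theta$ and Lemma 1(b) give covering numbers at most $(Cn/\varepsilon)^C$. By (A.1) with $\tau=Cm/\sqrt n$,
$$\sup|\mathbb G_n(\phi_\theta-\phi_{\theta_0})|=O_p\big(m\sqrt{\log n/n}+n^{-1/2}\log n\big)=o_p(1).$$
Also $|A(\phi_\theta)-A(\phi_{\theta_0})|\le Cm/\sqrt n$. Write $\hat c_{n,j}=\mathbb G_n\phi_{\hat\theta}+\sqrt nP\phi_{\hat\theta}$ and apply Lemma 1(a) and (A3). ∎

### A.2 Smoothness of the law of the estimator

In Sections A.2 and A.3, $H_0$ and (A4) hold. Multiplying $\psi$ by a constant matrix, we may assume $P\dot\psi(\cdot,\theta_0)=-I_d$, so that $l=\psi(\cdot,\theta_0)$. Taylor's formula gives
$$\hat t=\mathbb G_nl+O_p(n^{-1/2}).\tag{A.2}$$
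The letters $\zeta,\eta$ denote independent $N(0,L)$ vectors that are independent of the data.

**Lemma 2.** *Let $J$ be a set of $k=\lceil\sqrt n\rceil$ indices. Put $\xi=n^{-1/2}\sum_{i\notin J}l(Z_i)$ and $\sigma^2=k/n$. Then*
$$(Z_{J^c},X_J,\hat t)\approx(Z_{J^c},X_J,\xi+\sigma\zeta).$$

*Proof. Step 1: an absolutely continuous part.* Let $l'=\partial l/\partial y$. If $a^\top l'(Z)=0$ a.s., continuity and the positivity of $p_0$ show that $a^\top l(Z)$ is a.s. a function of $X$. It then equals its conditional mean, zero, so $a=0$. Thus $l'(Z)$ is not concentrated on a proper subspace, and $l'(Z_1),\dots,l'(Z_d)$ are linearly independent with positive probability.

Consider $\Psi_{\mathbf x,\theta}(\mathbf y)=\sum_{i\le d}\psi(x_i,y_i,\theta)$ as a map of $\mathbf y\in\mathcal Y^d$. By continuity, for each $\mathbf x$ in a set of positive probability there are a rational point $\mathbf y_0$ and rational $r,R>0$ with the following properties. The matrix $\nabla_0=\nabla\Psi_{\mathbf x,\theta_0}(\mathbf y_0)$ satisfies $\|\nabla_0^{-1}\|\le R$. Whenever $|\mathbf y-\mathbf y_0|\le r$ and $|\theta-\theta_0|\le r$,
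$$\|\nabla\Psi-\nabla_0\|\le\frac1{2R},\quad\|\nabla\Psi\|\le R,\quad\prod_ip_0(y_i\mid x_i)\ge\frac1R,\quad\max_iD(x_i,y_i)\le R.$$
There are countably many triples $(\mathbf y_0,r,R)$, so one of them serves a set $E$ of positive probability.

By the inverse function theorem, $\Psi$ is injective on the ball about $\mathbf y_0$, and its image contains the ball of radius $r/(2R)$ about $\Psi(\mathbf y_0)$. The image density there is at least $R^{-d-1}$. Consequently there are $\alpha>0$ and a centered cube $\mathcal Q$ such that, for $\mathbf x\in E$ and $|\theta-\theta_0|\le r$,
$$\mathbb P\Big[\sum_{i\le d}\psi(Z_i,\theta)\in\cdot\,,\ \max_{i\le d}D(Z_i)\le R\ \Big|\ \mathbf X=\mathbf x\Big]\ge\alpha\,\mathrm{Unif}\big(\Psi_{\mathbf x,\theta}(\mathbf y_0)+\mathcal Q\big).\tag{A.3}$$

*Step 2: a local limit bound.* Let $\mathcal A$ be the sigma-field generated by $(Z_{J^c},X_J)$. Define
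$$\theta(u)=\theta_0+\frac{\xi+\sigma u}{\sqrt n},\qquad V(u)=k^{-1/2}\sum_{i\le n}\psi(Z_i,\theta(u)),\qquad G=\Big\{\max_{i\in J}D(Z_i)\le n^{1/3}\Big\}.$$
Then $\mathbb P(G)\to1$. Fix $u$. Taylor's formula gives
$$V(u)=k^{-1/2}\sum_{i\in J}l(Z_i)-u+O_p(k^{-1/2}).$$
Since $\mathbb E[l\mid X]=0$, Lindeberg's theorem shows that the law of $V(u)$ given $\mathcal A$ converges weakly to $N(-u,L)$, in probability.

Work on the event $|\theta(u)-\theta_0|\le r$, which belongs to $\mathcal A$ and has probability tending to one. Divide $J$ into groups of size $d$, leaving fewer than $d$ indices over. By (A.3), the contribution of a group with covariates in $E$ can be generated by tossing a coin with success probability $\alpha$. On success, the group meets the restriction in $G$, and its sum is an $\mathcal A$-measurable center plus an independent uniform vector on $\mathcal Q$.

For small $c>0$, the event $H$ that there are at least $\lfloor ck\rfloor$ successes has probability tending to one. On $G\cap H$,
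$$V(u)=W+k^{-1/2}\sum_{i\le\lfloor ck\rfloor}\omega_i,$$
where, given $\mathcal A$, the $\omega_i$ are i.i.d. uniform on $\mathcal Q$ and independent of $(W,\mathbf 1_{G\cap H})$. By Fourier inversion, the densities of the last normalized sum have a common Lipschitz constant for large $k$. Hence $\mathbb P[V(u)\in\cdot\,,G\cap H\mid\mathcal A]$ has a density $\chi_{n,u}$ with that Lipschitz constant. Its integral over each fixed ball converges in probability to the $N(-u,L)$ probability of the ball. Taking small balls about zero yields
$$\chi_{n,u}(0)\xrightarrow{p}\gamma_L(u).\tag{A.4}$$

*Step 3: roots.* Let $\Theta_n$ be the open ball of radius $n^{-1/4}$ about $\theta_0$, and put
$$\varepsilon_n=\sup_{\theta\in\Theta_n}\Big\|n^{-1}\sum_{i\notin J}\dot\psi(Z_i,\theta)+I_d\Big\|+kn^{-2/3}.$$
This is $\mathcal A$-measurable and $o_p(1)$. On $G$ we have $\|\nabla V(u)+I_d\|\le\varepsilon_n$ whenever $\theta(u)\in\Theta_n$. On $G\cap\{\varepsilon_n<1/2\}$, therefore, $V$ has at most one root in that region. With probability tending to one, the root exists and equals $(\hat t-\xi)/\sigma$. Let $\mu_n$ be its conditional subprobability law given $\mathcal A$.

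Suppose $\theta(u)\in\Theta_n$, $\varepsilon_n<1/2$, and $a>0$ is small. On $G\cap\{|V(u)|\le(1-\varepsilon_n)a\}$, the map $u'\mapsto u'+V(u')$ is a contraction of the closed ball $\mathcal B(u,a)$ into itself. That ball then contains the root. Taking $a=1,1/2,1/3,\dots$, we obtain
$$\underline\mu_n(u):=\liminf_{a\to0}\frac{\mu_n(\mathcal B(u,a))}{\operatorname{vol}\mathcal B(u,a)}\ge(1-\varepsilon_n)^d\chi_{n,u}(0).$$
By (A.4), Fubini's theorem and dominated convergence, $\mathbb E\int(\gamma_L-\underline\mu_n)_+du\to0$. By Lebesgue's differentiation theorem, $\underline\mu_n$ is a density of the absolutely continuous part of $\mu_n$. As $\mu_n$ has mass at most one, $\mathbb E\|\mu_n-N(0,L)\|_{TV}\to0$. ∎

Call a tight sequence $t$ *diffuse given $Z_I$* if $(Z_I,t)\approx(Z_I,t')$ for some $t'$ whose conditional density given $Z_I$ is bounded by a constant.

**Lemma 3.**

*(a) Let $\nu\to\infty$, $N\le\nu$ and $\nu^{-1/2}\le\sigma^2\le1$. If $I\subset\{1,\dots,N\}$ omits at least $\nu/4$ of these indices, then $\nu^{-1/2}\sum_{i\le N}l(Z_i)+\sigma\zeta$ is diffuse given $Z_I$.*

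*(b) $\hat t$ is diffuse given $Z_I$ whenever $|I|\le2n/3$.*

*(c) Let $t$ be diffuse given $Z_I$, and let $\eta$ be independent of both. Let $R_n(a,b)\ge0$ be computed measurably from $a,b,Z_I$ and independent random numbers. If $\mathbb ER_n(a,b)=O(r_n)$ uniformly over bounded $a,b$, then $R_n(t,\eta)=O_p(r_n)$.*

*Proof.* The characteristic function of $l(Z)$ has modulus at most $e^{-c|u|^2}$ for $|u|\le c$, for some $c>0$. Fourier inversion bounds the conditional density in (a) by
$$C\int e^{-c|u|^2/4}du+C\int_{|u|>c\sqrt\nu}e^{-\sigma^2u^\top Lu/2}du\le C+C\nu^{d/4}e^{-c'\sqrt\nu}.$$
For (b), apply Lemma 2 with $J$ disjoint from $I$, and then (a). For (c), the density bound and Markov's inequality give
$$\mathbb P[R_n(t,\eta)>xr_n]\le o(1)+\mathbb P[|t|\vee|\eta|>R]+C_R/x.$$
Let $n$, then $x$, then $R$ tend to infinity. ∎

### A.3 The coupling

For a large integer $\nu$, put $\bar l=l\,\mathbf 1\{|l|\le\nu^{1/3}\}$ and $\lambda=L^{-1}(\bar l-\mathbb E[\bar l\mid X])$. Since $P|l|^4<\infty$ and $\mathbb E[l\mid X]=0$,
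$$\mathbb E[\lambda\mid X]=0,\quad|\lambda|\le C\nu^{1/3},\quad P|\lambda|^4\le C,\quad\|\lambda-L^{-1}l\|_{P,2}\le C\nu^{-1/3}.$$
For $|a|\le\log\nu$, the function $q_a=1+\nu^{-1/2}a^\top\lambda$ lies in $[1/2,3/2]$. It is a conditional density with respect to $P(dz\mid x)$.

For $|a|,|b|\le\log\nu$, put $\Delta=q_b-q_a$ and $\tau(x)=\mathbb E[\Delta_+\mid X=x]=\mathbb E[\Delta_-\mid X=x]$. Define a Markov kernel $M^\nu_{a,b}$ as follows. It keeps $z$ with probability $\min(1,q_b(z)/q_a(z))$. Otherwise it keeps $x$ and draws a new response from $\tau(x)^{-1}\Delta_+(z')P(dz'\mid x)$. For other $a,b$, or if $\tau(x)=0$, it keeps $z$.

The measure $\Gamma_{a,b}(dz,dz')=q_a(z)P(dz)M^\nu_{a,b}(z,dz')$ equals
$$(q_a\wedge q_b)(z)P(dz)\delta_z(dz')+\frac{\Delta_-(z)\Delta_+(z')}{\tau(x)}P(dz)P(dz'\mid x).\tag{A.5}$$
Its marginals are $q_aP$ and $q_bP$, and it is unchanged when $(a,z)$ and $(b,z')$ are interchanged.

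Now let $Z\sim P$ and $Z'\sim M^\nu_{a,b}(Z,\cdot)$, with $a,b$ bounded. Then
$$\begin{aligned}
\mathbb P[Z'\ne Z]&\le C\nu^{-1/2},\\
\mathbb E(\phi(Z')-\phi(Z))^2&\le C\nu^{-1/2}P(\phi^2|\lambda|),\\
\big|\mathbb E[\phi(Z')-\phi(Z)]-\nu^{-1/2}P(\phi\lambda^\top)(b-a)\big|&\le C\nu^{-1}\big(P(\phi^2|\lambda|)\big)^{1/2}.
\end{aligned}\tag{A.6}$$
Indeed, the pair has law $q_a(z)^{-1}\Gamma_{a,b}\le2\Gamma_{a,b}$, and the second term of (A.5) has marginals $\Delta_-P$ and $\Delta_+P$. This proves the first two bounds. For the third, the integral of $\phi(z')-\phi(z)$ under $\Gamma_{a,b}$ is $P(\phi\Delta)$. The correction due to $q_a^{-1}-1$ is bounded by Cauchy–Schwarz, using $P[(q_a^{-1}-1)^2\Delta_-]\le C\nu^{-3/2}$.

**Lemma 4.** *Let $\nu\to\infty$ and $\sigma^2=1-N/\nu$, with $\sigma\to0$ and $\sigma\nu^{1/4}\to\infty$. Put $\xi=\nu^{-1/2}\sum_{i\le N}l(Z_i)$ and $t=\xi+\sigma\zeta$. Draw $Z_i^\circ\sim M^\nu_{t,\eta}(Z_i,\cdot)$ conditionally independently, and put $\xi^\circ=\nu^{-1/2}\sum_{i\le N}l(Z_i^\circ)$. Then $O_p(\sqrt\nu)$ observations change,*
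$$\xi^\circ-\xi=\eta-t+O_p(\nu^{-1/4}+\sigma^2),\tag{A.7}$$
*and $(t,Z_1^\circ,\dots,Z_N^\circ)\approx(\eta,Z_1,\dots,Z_N)$.*

*Proof.* Divide the indices into two halves. For fixed values of $(t,\eta)$, the pairs $(Z_i,Z_i^\circ)$ in either half are i.i.d. and obey (A.6). Lemma 3(a,c) transfers the resulting moment bounds to the random $(t,\eta)$.

The first line of (A.6) gives the number of changes. The other two, applied to the coordinates of $l$, give (A.7), since $Pl\lambda^\top=I_d+O(\nu^{-1/3})$. Applied to the coordinates of $\lambda$, they give
$$\nu^{-1/2}\sum_i[\lambda(Z_i^\circ)-\lambda(Z_i)]=L^{-1}(\eta-t)+o_p(1),\qquad\nu^{-1}\sum_i|\lambda(Z_i^\circ)-\lambda(Z_i)|^2=o_p(1).$$
For the original sample, $\nu^{-1/2}\sum\lambda(Z_i)=L^{-1}t+o_p(1)$ and $\nu^{-1}\sum\lambda\lambda^\top(Z_i)=L^{-1}+o_p(1)$. The same relations thus hold for $Z^\circ$, with $\eta$ in place of $t$. Since $\nu^{-1/2}\sup|\lambda|\to0$, expanding the logarithms gives
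$$\sum_i\log q_t(Z_i)=\tfrac12t^\top L^{-1}t+o_p(1),\qquad\sum_i\log q_\eta(Z_i^\circ)=\tfrac12\eta^\top L^{-1}\eta+o_p(1).\tag{A.8}$$

Let $Q$ be the law of $(t,Z,\eta,Z^\circ)$, and $Q'$ the law of $(\eta,Z^\circ,t,Z)$. The symmetric set $\{|t|\vee|\eta|\le\log\nu\}$ has probability tending to one. On it, $Q$ has density
$$\frac{\gamma_{\sigma^2L}(t-\xi)\,\gamma_L(\eta)}{\prod_iq_t(z_i)}$$
with respect to $dt\,d\eta\prod_i\Gamma_{t,\eta}(dz_i,dz_i^\circ)$. This reference measure is invariant under the interchange, by (A.5). Therefore
$$\frac{dQ'}{dQ}=\frac{\gamma_{\sigma^2L}(\eta-\xi^\circ)}{\gamma_{\sigma^2L}(t-\xi)}\cdot\frac{\gamma_L(t)\prod_iq_t(Z_i)}{\gamma_L(\eta)\prod_iq_\eta(Z_i^\circ)}.$$
By (A.7), $\eta-\xi^\circ=\sigma\zeta+o_p(\sigma)$, so the first factor tends to one in $Q$-probability. By (A.8), so does the second. Hence $\int\min(dQ,dQ')\to1$, and $\|Q-Q'\|_{TV}\to0$. Taking the first and last coordinates proves the last assertion. ∎

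**Proof of Proposition 1.**

*Construction.* Let $k=\lceil\sqrt n\rceil$ and $k_1=\lceil\sqrt{n\log n}\rceil$. Partition the indices into $I_1,I_2,J$, of sizes $n-k_1$, $k_1-k$ and $k$. Define $\hat u$ by
$$\hat t=n^{-1/2}\sum_{i\in I_1}l(Z_i)+\sqrt{k_1/n}\;\hat u.\tag{A.9}$$
Take independent copies $\eta_1,\eta_2$ of $\eta$. Apply $M^n_{\hat t,\eta_1}$ to the observations in $I_1$, and $M^{k_1}_{\hat u,\eta_2}$ to those in $I_2$. For $i\in J$, draw $Y_i^\circ$ afresh from $F(\cdot\mid X_i,\theta_0)$.

By Lemma 2, jointly with $(Z_{I_1},Z_{I_2},X_J)$, we may replace $\hat u$ by
$$k_1^{-1/2}\sum_{i\in I_2}l(Z_i)+\sqrt{k/k_1}\,\zeta .$$
Lemma 4 with $\nu=k_1$ then shows that $(\hat u,Z_{I_1},Z^\circ_{I_2},Z_J^\circ)$ is within $o(1)$ of $N(0,L)\otimes P^n$ in total variation. So $\hat u$ can play the role of $\zeta$ in (A.9), independently of $(Z^\circ_{I_2},Z^\circ_J)$. Lemma 4 with $\nu=n$ now proves (2.3). The number of changes is at most $O_p(\sqrt n)+O_p(\sqrt{k_1})+k=O_p(\sqrt n)$.

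*Expansion.* Write $\mathcal D_I\phi=n^{-1/2}\sum_{i\in I}[\phi(Z_i^\circ)-\phi(Z_i)]$. The bounds below are uniform over $\phi\in\mathcal F_{n,\hat t}$. Note that $BK/\sqrt n=\rho_n^2\le\rho_n$.

Fix bounded values of $(\hat t,\eta_1)$ and consider one half of $I_1$. By Cauchy–Schwarz, $P(\phi^2|\lambda|)\le CB$. By (A.6), the differences $\phi(z')-\phi(z)$ have second moments at most $CB/\sqrt n$. They have envelope $4B$ and inherit the covering bound of the class. Inequality (A.1) bounds the expected supremum of their centered sum, divided by $\sqrt n$, by $C(\rho_n+\rho_n^2)$. Their means are given by (A.6). Applying Lemma 3(b,c) to each half gives
$$\mathcal D_{I_1}\phi=\frac{|I_1|}nP(\phi\lambda^\top)(\eta_1-\hat t)+O_p(\rho_n)=\Pi(\phi)(\eta_1-\hat t)+O_p(\rho_n).\tag{A.10}$$

For $I=J$ or $I=I_2$, center both sums in $\mathcal D_I\phi$ at $P\phi$ and apply (A.1) to each. Lemma 3 applies to $Z_I$, and (2.3) applies to $Z_I^\circ$. Thus
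$$\mathcal D_I\phi=O_p\big(\sqrt{|I|K/n}+\rho_n^2\big).$$
For $J$ this is $O_p(\rho_n)$. For $I_2$, counting the changes gives the second bound $O_p(B\sqrt{k_1/n})$. The smaller of the two is $O_p(\rho_n)$, because
$$\sqrt{k_1/n}\,\min(\sqrt K,B)\le Cn^{-1/4}(\log n)^{1/4}K^{1/4}B^{1/2}\le C\rho_n.$$

Finally, Chebyshev's inequality applied to the two samples gives $\mathcal D_{I_2\cup J}\,l=O_p(\sqrt{k_1/n})=O_p(\rho_n)$. With (A.2) and (A.7), this yields $t^\circ-\hat t=\eta_1-\hat t+O_p(\rho_n)$. Since $\Pi(\phi)$ is bounded, substitution in (A.10) proves (2.4).

*Necessity.* Suppose a decoupled sample has $o_p(\sqrt n)$ changes. Then $\mathbb G_n\phi-\mathbb G_n^\circ\phi=o_p(1)$ for every fixed bounded $\phi$. Both samples have law $P^n$, up to $o(1)$ in total variation. Approximation in $L^2(P)$ therefore extends the relation to $l$, giving $\hat t-t^\circ=o_p(1)$. But (2.3) implies $\hat t-t^\circ\xrightarrow{d}N(0,2L)$, a contradiction. ∎

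**Proof of Theorem 2.** For $\phi=\phi^w_{\hat\theta,y,v}$ we have $\hat c_n^{\,w}=\mathbb G_n\phi+\sqrt nP\phi$. Lemma 1 and Proposition 1 give, uniformly,
$$\hat c_n^{\,w}=\mathbb G_n^\circ\phi+\Pi(\phi)(\hat t-t^\circ)-A(\phi)\hat t+O_p(\rho_n).$$
The main terms add up to (2.5). For the coordinate vectors, $B=1$ and $K\le2\log(mn)$. ∎

### A.4 The normal example

Here $s(Y)=l(Y)=Y$. Let $\Phi$ and $\gamma$ be the standard normal distribution function and density.

**Proof of Proposition 2.** Put $g_{j,\theta}(y)=\sqrt2\cos(j\pi\Phi(y-\theta))$ and $S_j(\theta)=n^{-1/2}\sum_ig_{j,\theta}(Y_i)$. For $\theta=t/\sqrt n$, the classes $\{g_{j,\theta},g_{j,\theta+1/j}\}$ are admissible with $B=1$ and $K=\log n$.

For bounded $t$, replacing $P$ by $P_\theta$ changes the following moments by $o(1)$. By the Riemann–Lebesgue lemma, both functions have $A(\phi)=\Pi(\phi)\to0$ and variance tending to one. Since $j\pi\Phi(y-1/j)=j\pi\Phi(y)-\pi\gamma(y)+O(1/j)$, their covariance tends to $\mathbb E\cos(\pi\gamma(Y))$. This lies in $(0,1)$, as $0<\pi\gamma<\pi/2$.

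Proposition 1, Lemma 1(a) and Lindeberg's theorem conditional on $\hat t$ now give
$$\big(\hat t,\ S_j(\hat\theta),\ S_j(\hat\theta+1/j)\big)\xrightarrow{d}(N_0,N_1,N_2),$$
where $N_0$ is independent of $(N_1,N_2)$.

In (a), $f_j(0,\theta_0)=0$, so $\tilde c_{n,j}(0)=0$. On the other hand,
$$f_j(0,\hat\theta)=-\sqrt2\sin\big(c\sqrt{\pi/2}\,\hat t\big)+o_p(1),$$
which gives the stated limit by symmetry. In (b), the supremum of the component process at parameter value $\theta$ is $\sqrt2|S_j(\theta)|$. Take as the second estimator whichever of $\bar Y$ and $\bar Y+1/j$ gives the larger $|S_j|$. It differs from $\bar Y$ by $o(n^{-1/2})$. ∎

**Proof of Theorem 3.** Put $\hat U_i=\Phi(Y_i-\hat\theta)$ and $U_i^\circ=\Phi(Y_i^\circ-\hat\theta)$. By (2.5),
$$\mathcal R_n=2\max_{1\le j\le m}|n^{-1/2}D_j-b_j|,\qquad D_j=\sum_i\big(\cos j\pi U_i^\circ-\cos j\pi\hat U_i\big),$$
where
$$b_j=\int\cos\big(j\pi\Phi(y-\hat\theta)\big)\Big[\sqrt n\Big(\frac{p_0}{p_{\hat\theta}}-1\Big)+t^\circ y\frac{p_0}{p_{\hat\theta}}\Big]p_{\hat\theta}\,dy.$$
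Bessel's inequality gives $\sum_jb_j^2=O_p(1)$. Also $b_1=a_1(t^\circ-\hat t)+o_p(1)$, where $a_1=\mathbb E[Y\cos\pi\Phi(Y)]<0$. By (2.3), $b_1$ has a nondegenerate normal limit. Choose $c_1\in(0,1)$ so that $|b_1|\ge c_1$ has limiting probability at least $1-\varepsilon$. It suffices to consider the event where $|b_1|\ge c_1$ and $\mathcal R_n<c_1$. On it, $|D_1|\ge c_1\sqrt n/2$.

*Step 1: many points are unmatched.* Let
$$q=\Big\lfloor\min\Big\{\frac{\log m}{7\log n},\frac{c_1\sqrt n}{80}\Big\}\Big\rfloor,\qquad\delta=n^{-5q}.$$
For large $n$, $q\ge1$. Let $\|x\|$ denote the distance from $x$ to $2\mathbb Z$. With probability tending to one,
$$\|\kappa^\top U^\circ\|>3\delta\quad\text{for all }\kappa\in\mathbb Z^n\text{ with }0<|\kappa|_1\le4q.\tag{A.11}$$
For i.i.d. uniform variables, a union bound gives failure probability at most $6\delta(2n+1)^{4q}\to0$. Under the product law in (2.3) and given $\hat t=t$, the likelihood ratio of $U^\circ$ relative to i.i.d. uniforms has second moment $e^{t^2}$. Cauchy–Schwarz and tightness give (A.11).

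With probability tending to one, the gaps between the $Y_i$ exceed $n^{-5/2}$ and $\max_i|Y_i-\bar Y|\le\sqrt{3\log n}$. Then the $\hat U_i$ are more than $2\delta$ apart and lie in $(\delta,1-\delta)$.

Match $U_i^\circ$ with $\hat U_k$ when their distance is at most $\delta$. By separation, each point has at most one partner. So both samples have the same number $r$ of unmatched points. Since $|D_1|\le2r+\pi n\delta$, for large $n$ we have
$$r\ge c_1\sqrt n/5\ge16q.$$

*Step 2: a nonnegative weight on the frequencies.* Put $\ell=\lfloor r/q\rfloor$ and $\beta=\ell^{-1/2}\le1/4$, and note that $q\ell\ge r/2$. Choose disjoint sets $S_1,\dots,S_q$, each of $\ell$ indices of unmatched $U_i^\circ$. Define
$$W(j)=\prod_{a=1}^q\frac23\Big(1+\beta\sum_{i\in S_a}\cos j\pi U_i^\circ\Big)^2=\sum_{|\kappa|_1\le2q}\omega_\kappa\exp(\mathrm ij\pi\kappa^\top U^\circ).$$
The coefficients are obtained by expanding the product, and they are nonnegative. They satisfy:

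- $\omega_0=1$;
- if $\kappa$ is plus or minus the $i$th coordinate vector, then $\omega_\kappa=2\beta/3$ for $i\in\bigcup_a S_a$, and $\omega_\kappa=0$ otherwise;
- every other coefficient is at most $2\beta^2/3$;
- $\sum_\kappa\omega_\kappa=W(0)\le n^{2q}$.

Let $\alpha_j=(m+1-|j|)/(m+1)^2$ for $|j|\le m$. The normalized Fejér kernel $\mathcal K(x)=\sum_j\alpha_je^{\mathrm ij\pi x}$ satisfies $\mathcal K(0)=1$ and $0\le\mathcal K(x)\le\min\{1,(m\|x\|)^{-2}\}$. Set
$$\mathcal T(u)=\sum_{|j|\le m}\alpha_jW(j)\cos j\pi u=\sum_\kappa\omega_\kappa\mathcal K(u-\kappa^\top U^\circ).$$
By (A.11), at most one $\kappa$ with $|\kappa|_1\le2q$ has $\|u-\kappa^\top U^\circ\|\le\delta$. All other terms together contribute at most $n^{2q}(m\delta)^{-2}\le n^{-2}$.

It follows that $\mathcal T\ge0$, that $\mathcal T(0)\le2$, and that $\mathcal T(U_i^\circ)\ge2\beta/3$ for $i\in\bigcup_aS_a$. If $\hat U_k$ is matched, the nearby $\kappa$ is the coordinate vector of its partner. That coefficient is zero, so $\mathcal T(\hat U_k)\le n^{-2}$. If $\hat U_k$ is unmatched, a nearby $\kappa$ cannot have $|\kappa|_1\le1$, so $\mathcal T(\hat U_k)\le2\beta^2/3+n^{-2}$. Since $r\beta\le q\ell/2$,
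$$\sum_j\alpha_jW(j)D_j=\sum_i\mathcal T(U_i^\circ)-\sum_k\mathcal T(\hat U_k)\ge\frac{2\beta}3(q\ell-r\beta)-1\ge\frac13\sqrt{qr/2}-1.$$

*Step 3: comparison.* We have $D_0=0$ and $|D_j|\le\sqrt n(\mathcal R_n/2+|b_{|j|}|)$ for $1\le|j|\le m$. The left side of the last display is therefore at most
$$\tfrac12\sqrt n\,\mathcal R_n\mathcal T(0)+2\sqrt n\,n^{2q}m^{-1/2}\Big(\sum_jb_j^2\Big)^{1/2}\le\sqrt n\,\mathcal R_n+o_p(1).$$
With $r\ge c_1\sqrt n/5$, this gives $\mathcal R_n\ge c\,n^{-1/4}\sqrt q$, where $c$ depends only on $c_1$. The definition of $q$ completes the proof. ∎

### A.5 The selection test

We use two results from Chernozhukov, Chetverikov and Kato (2016).

*Gaussian couplings (their Theorems 2.1 and 2.2).* Take a class with the measurability and covering properties stated before (A.1). Suppose $\sup P|\phi|^r\le\tau^2b^{r-2}$ for $r=2,3,4$, and $\|\bar F\|_{P,q}\le b$, where $b\ge\tau$ and $q\ge4$. Let $K'=\mathsf v(\log n\vee\log(ab/\tau))$ satisfy $K'^3\le n$. Let $G_P$ be the centered Gaussian process with the covariance of $\mathbb G_n$.

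Then $\sup\mathbb G_n\phi$ can be coupled with a copy of $\sup G_P\phi$. Likewise, $\sup n^{-1/2}\sum_ie_i(\phi(Z_i)-P_n\phi)$ can be coupled with a copy independent of the sample. Both errors are
$$O_p\Big(\frac{bK'}{n^{1/2-1/q}}+\frac{(b\tau^2K'^2)^{1/3}}{n^{1/6}}+\frac{(b\tau K'^{3/2})^{1/2}}{n^{1/4}}\Big),\tag{A.12}$$
uniformly over such classes for fixed $q$.

*Nazarov's inequality (the finite case of their Lemma 2.2).* The maximum of $N$ jointly normal variables with standard deviations at least $\tau$ falls in any interval of length $2\varepsilon$ with probability at most $2\varepsilon\tau^{-1}(\sqrt{2\log N}+2)$.

**Proof of Theorem 4(a).** Normalize $\psi$ as in Section A.2, which leaves the residuals unchanged. Put $\phi^\perp=\phi-\Pi(\phi)l$. With suprema over the class $\mathcal F_{n,\hat t}$ of Lemma 1, define
$$T^\circ=\sup|\mathbb G_n^\circ\phi^\perp|,\qquad T^{\circ e}=\sup\Big|n^{-1/2}\sum_ie_i\big(\phi^\perp(Z_i^\circ)-P_n^\circ\phi^\perp\big)\Big|.$$
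The growth condition gives $K\rho_n\le n^{-\delta/2}$. By efficiency and Theorem 2, $T_n-T^\circ=o_p(1/K)$.

*Step 1: the multiplier statistic.* Let $\hat\Pi(\phi)$ be the least squares coefficient. The difference of the processes defining $T_n^e$ and $T^{\circ e}$ is
$$n^{-1/2}\sum_ie_i\Big\{[\phi(Z_i)-\phi(Z_i^\circ)]-[\hat\Pi(\phi)-\Pi(\phi)]\hat\psi_i-\Pi(\phi)[\hat\psi_i-l(Z_i^\circ)]+P_n^\circ\phi^\perp\Big\}.$$

For the first term, apply (A.1) as in Proposition 1, with each function multiplied by $e_i$. Treat the differences on each half of $I_1$, and the two samples separately on $I_2\cup J$. The means are now zero, and the maximal envelope gains a factor $\sqrt{\log n}$. The term is $O_p(\rho_n\sqrt{\log n})$.

For the second term, $|\hat\psi_i-l(Z_i)|\le D(Z_i)|\hat t|/\sqrt n$, so $n^{-1}\sum\hat\psi_i\hat\psi_i^\top=L+O_p(n^{-1/2})$. Apply Lemma 3 and (A.1), with envelope $2B|l|$, to each half of the sample. This gives $\sup|(P_n-P)(\phi l)|=O_p(B\sqrt{K/n})$. Hence $\sup|\hat\Pi-\Pi|=O_p(\rho_n)$, and the second term is $O_p(\rho_n)$.

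For the third term, only $O_p(\sqrt n)$ observations change and $l$ has all moments. Thus $n^{-1}\sum_i|\hat\psi_i-l(Z_i^\circ)|^2=O_p(n^{-1/2+\epsilon})$ for every $\epsilon>0$, and the term is $O_p(n^{\epsilon}\rho_n)$.

The fourth term is $O_p(\rho_n)$ by (2.3), (A.1) and Lemma 1(a). Taking $\epsilon<\delta/2$, we obtain $T_n^e-T^{\circ e}=o_p(1/K)$.

*Step 2: anti-concentration.* Let $S_t=\sup_{\phi\in\mathcal F_{n,t}}|G_P\phi^\perp|$, with distribution function $H_t$. We claim that, uniformly over bounded $t$,
$$\sup_r\mathbb P[|S_t-r|\le\varepsilon_n]\to0\quad\text{whenever }\varepsilon_n=o(1/K).\tag{A.13}$$
Fix $r_0>0$. By the nondegeneracy assumption and the Lipschitz condition in (A1), one function in the class has $\operatorname{Var}\phi^\perp$ bounded away from zero. Hence $\mathbb P[S_t\le2r_0]\le Cr_0$.

Take an $n^{-1}$-net of $\{\pm\phi^\perp\}$ in $L^2(P)$ with at most $e^{CK}$ elements. Discard those with standard deviation below $r_0/(C'\sqrt K)$, where $C'$ is large. Let $S'$ be the Gaussian maximum over the rest. Dudley's entropy bound and a union bound give, with probability tending to one,
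$$S'\le S_t\le\max(S',r_0)+n^{-1/2}.$$
By Nazarov's inequality, the left side of (A.13) is at most
$$Cr_0+C(\varepsilon_n+n^{-1/2})K/r_0+o(1).$$
Letting $n\to\infty$ and then $r_0\to0$ proves the claim.

*Step 3: the level.* By (2.3), we may treat $Z^\circ$ as i.i.d. given $\hat t=t$. For bounded $t$, the class $\{\pm\phi^\perp\}$ satisfies the conditions of (A.12) with envelope $C(B+|l|)$, $\tau=C$, $b=C_qB$ and $K'\le CK$, for every $q\ge4$. For $q>1/\delta$, the error (A.12) is $o_p(1/K)$.

By (A.13), $H_{\hat t}(T^\circ)$ is asymptotically uniform, and the conditional distribution function of $T^{\circ e}$ is uniformly $o_p(1)$-close to $H_{\hat t}$. The multipliers are independent of both samples. Step 1 and (A.13) therefore give
$$\hat p_n=1-H_{\hat t}(T^\circ)+o_p(1).\qquad∎$$

**Proof of Theorem 4(b).** By boundedness and continuity in $\theta$,
$$n^{-1/2}\hat c_{n,j}(y,v)\xrightarrow{p}\mathbb E[h(v,X)f_j(y,X,\theta_*)g_j(Y,X,\theta_*)].$$
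Suppose all these limits vanish. Then $f_j(y,X,\theta_*)\,\mathbb E[g_j(Y,X,\theta_*)\mid X]=0$ a.s., for all $j$ and rational $y$. For every $x$ and $j$, the first factor is nonzero at some rational $y$. So all the conditional cosine moments vanish, and $F(Y\mid X,\theta_*)$ is uniform given $X$. This implies $H_0$, a contradiction. Hence $T_n\ge c\sqrt n$ with probability tending to one, for some $c>0$.

Taking least squares residuals does not increase distances in $L^2(P_n)$. The covering bound in Lemma 1(b) holds at every parameter value and does not use $H_0$. Dudley's bound thus gives
$$\mathbb E[T_n^e\mid Z_1,\dots,Z_n]\le CB\sqrt K=o(\sqrt n).$$
Markov's inequality yields $\hat p_n\to0$ in probability. ∎
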